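# Lower Bounds for Efficient Differentially Private Submodular Maximization with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Zadicario and Milo (2026) gave differentially private algorithms for submodular maximization under a knapsack constraint. Their additive error scales with $k$, the largest size of a feasible set, which cheap elements can make linear in the ground set size $n$. We ask when $k$ can be replaced by $k_\gamma$, the largest size of a feasible set that avoids the cheapest elements, of total cost up to $\gamma$ times the budget.

Suppose that each cost is an $o(1/\log n)$ fraction of the budget and that the total cost is a large multiple of it. We find the exact threshold on $\gamma$ at every ratio up to $1-1/e$ for monotone objectives, and up to $1/4$ for non-monotone objectives. The threshold is strictly smaller for polynomial-query algorithms than for unrestricted ones, and at ratio $1-1/e$ it is zero.

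Consequently, at each of these ratios there are knapsacks on which error $O(\Delta\log^3 n/\varepsilon)$ is privately achievable for sensitivity $\Delta$, while polynomial-query private algorithms need error $\Omega(\Delta n/\varepsilon)$. The lower bounds hold for $\varepsilon\le1$ and $\delta$ up to a small constant times $\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial gap at ratio $1-1/e$ remains for explicitly given coverage objectives.

## 1. Introduction

Submodular maximization subject to a knapsack constraint (SMK) asks for a set of cost at most $B$ that maximizes a function $f$ with diminishing returns. When $f$ is computed from personal data, the algorithm should also be differentially private (DP). Such an algorithm guarantees a value of $\alpha f(\mathrm{OPT})-E$, and the additive error $E$ determines how much data it needs.

Zadicario and Milo (2026) obtained the ratios $1-1/e$ and $1/2$ for monotone objectives and $1/4$ for non-monotone objectives. Their algorithms make polynomially many queries and have error $\tilde O(\Delta k^{1.5}/\varepsilon)$, where $\Delta$ is the sensitivity of $f$. One of their advances is the parameter $k$ itself, which replaces the quantity $B/c_{\min}$ of Sadeghi and Fazel (2021). However, $k$ can still greatly overstate the cost of privacy.

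**Example 1.1.** A study must choose among $n$ features. Half are laboratory assays, and the budget pays for $s$ of them, where $1\ll s\ll n$. The others are fields of existing records, which together cost half the budget. Thus $k\ge n/2$.

A private algorithm can buy each field with probability $1-1/e$, without consulting the data, and choose the assays by the exponential mechanism. For monotone objectives this gives ratio $1-1/e$ with error $O(\Delta s\log n/\varepsilon)$ (Theorem 4.3).

It is natural to look for an efficient algorithm with a similar guarantee. We prove that there is none once $s=\omega(\log n)$. More generally, we determine how much cost can be trimmed from the cheap end of the ground set before $k$ is measured. The following results concern knapsacks with small individual costs and large total cost, and are summarized in Table 1.

**Monotone.** At ratio $1-1/e$, efficient private algorithms need error $\Omega(\Delta k_\gamma/\varepsilon)$ for every fixed $\gamma>0$, on every such knapsack. In this sense the parameter of Zadicario and Milo cannot be improved. The reason is computational, since unrestricted algorithms can trim $0.58B$. At ratio $1/2$, efficient algorithms can trim $0.61B$ but not $0.62B$.

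**Non-monotone.** At ratio $1/4$, efficient algorithms can again trim $0.61B$ but not $0.62B$. At any larger ratio, even unrestricted algorithms need error $\Omega(\Delta k/\varepsilon)$.

**Separation.** At each of these three ratios, and at all smaller ones, restricting the number of queries to a polynomial can raise the error from polylogarithmic to linear in $n$.

| Monotone | Ratio $\alpha$ | Efficient threshold | Unrestricted threshold |
|---|---|---|---|
| Yes | $1-1/e$ | $0$ | $1/(e-1)\approx0.582$ |
| Yes | $1/2$ | $2-2\ln2\approx0.614$ | $1$ |
| No | $1/4$ | $2-2\ln 2$ | $1$ |
| Yes | $p\le 1-1/e$ | $(1+\ln(1-p))/p$ | $(1-p)/p$ |
| No | $p(1-p)$, $p\le1/2$ | $(1+\ln(1-p))/p$ | $(1-p)/p$ |

*Table 1. Thresholds on $\gamma$ when $c_{\max}=o(B/\log n)$ and the total cost is a large multiple of $B$. Above the threshold, error $\Omega(\Delta k_\gamma/\varepsilon)$ is necessary. Below it, expected error $\tilde O(\Delta k_\gamma^{1.5}/\varepsilon)$ (efficient) or $\tilde O(\Delta k_\gamma/\varepsilon)$ (unrestricted) is achievable.*

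## 2. Related Work

**Non-Private SMK.** Polynomial-time algorithms achieve ratio $1-1/e$ for monotone objectives (Sviridenko, 2004) and at least $1/4$ for non-monotone ones (Han et al., 2021). The former is optimal for value oracles (Nemhauser and Wolsey, 1978) and, unless $\mathrm P=\mathrm{NP}$, for coverage (Feige, 1998). Spending $t$ times the cost of an optimum yields ratio $1-e^{-t}$; see Feldman and Kuhnle (2025). The hidden component of our instances is a variant of the standard construction for this curve, in the style of Vondrák (2013).

**Differentially Private Submodular Maximization.** Gupta et al. (2010) and Ghazi et al. (2024) treat decomposable objectives, and Mitrovic et al. (2017) treat bounded sensitivity. The closest work to ours is that of Zadicario and Milo (2026).

Like their non-monotone algorithm, our efficient algorithm uses density-greedy selection with random discarding (Amanatidis et al., 2020; Han et al., 2021). We repeat it in phases to imitate the measured continuous greedy algorithm (Feldman et al., 2011), with one greedy pass per step as in Badanidiyuru and Vondrák (2014).

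**Lower Bounds.** For cardinality constraints, Gupta et al. (2010) proved an $\Omega(k\log(n/k)/\varepsilon)$ bound under pure DP, and Chaturvedi et al. (2023) gave a counterpart for approximate DP. These arguments apply regardless of running time. In Example 1.1 they therefore cannot give more than $O(\Delta s\log n/\varepsilon)$.

Our use of privacy is a resampling argument of the kind used for top-$k$ selection (Bafna and Ullman, 2017; Steinke and Ullman, 2017). Dharangutte et al. (2026) show that highly private algorithms for constraint satisfaction barely improve on a random assignment. Theorem 4.2 is the same phenomenon for the random-set ratio $1/4$ of Feige et al. (2011).

Computational barriers to privacy are known for synthetic data (Ullman and Vadhan, 2011), sparse mean estimation (Georgiev and Hopkins, 2022), and coresets (Ghazi et al., 2026). Ours is unconditional in the oracle model, and needs only $\mathrm{NP}\ne\mathrm{RP}$ for explicit inputs.

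## 3. Preliminaries

Write $z_+=\max\{z,0\}$. For a set $U$, the random set $U(p)$ contains each element of $U$ independently with probability $p$.

**Differential Privacy.** Two datasets are neighbors if one record is replaced. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal O]+\delta$ for all neighbors $D,D'$ and all events $\mathcal O$. Throughout, $0<\varepsilon\le1$.

**Theorem 3.1** (McSherry and Talwar, 2007; Dwork and Roth, 2014).

1. *Group privacy.* For datasets that differ in $m$ records, the inequality above holds with parameters $(m\varepsilon,\,me^{(m-1)\varepsilon}\delta)$.
2. *Composition.* For $0<\delta\le1/2$, an adaptive composition of $\ell$ mechanisms, each $\varepsilon/(2\sqrt{2\ell\ln(1/\delta)})$-DP, is $(\varepsilon,\delta)$-DP.
3. *Exponential mechanism.* Given $M$ scores of sensitivity $\Delta$, an $\varepsilon$-DP mechanism selects one whose expectation is within $(2\Delta/\varepsilon)\ln M$ of the maximum.

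**Submodular Functions.** The public ground set $\mathcal N$ has $n$ elements. Objectives $f=f_D$ are non-negative and submodular, and $f(u\mid S)=f(S\cup\{u\})-f(S)$. Sensitivity $\Delta$ means that $|f_D(S)-f_{D'}(S)|\le\Delta$ for all sets $S$ and neighbors $D,D'$.

Our lower bounds use only *decomposable* objectives. Here each record is a submodular function with values in $[0,\Delta]$, monotone in the monotone case, and $f_D$ is the sum of the records. Except in Theorem 4.5, algorithms see the data only through a value oracle for $f_D$, which they may query on any set.

The next lemma slightly extends a sampling bound of Buchbinder et al. (2014).

**Lemma 3.2.** *Let $\phi$ be non-negative and submodular on $U$, and let $Y\subseteq U$. Let $Z\subseteq U$ be a random set that contains each element of $Y$ with probability $p_1$.*

1. *If every other element has probability $p_2$, then $\mathbb E\phi(Z)\ge p_1\phi(Y)+p_2(\phi(U)-\phi(Y))$.*
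2. *If every other element has probability at most $p_2$, then $\mathbb E\phi(Z)\ge(1-p_1)\phi(\varnothing)+(p_1-p_2)\phi(Y)$.*

*Proof.* List $Y$ first, followed by the other elements in order of their probabilities $r_1\ge r_2\ge\cdots$. Let $Y_i$ consist of $Y$ and the next $i$ elements. By submodularity, $\phi(Z)-\phi(\varnothing)$ is at least the sum, over $u\in Z$, of the marginal of $u$ with respect to all its predecessors. Hence
$$\mathbb E\phi(Z)\ge(1-p_1)\phi(\varnothing)+p_1\phi(Y)+\sum_i r_i\big(\phi(Y_i)-\phi(Y_{i-1})\big).$$
In the first case the sum telescopes. In the second, summation by parts shows that it is at least $-p_2\phi(Y)$. ∎

**Knapsack Constraints.** Costs are positive and public, $B=1$, and $c_{\max}\le1$ is the largest cost. An algorithm has *ratio $\alpha$ with error $E$* if its output $S$ is always feasible and $\mathbb Ef(S)\ge\alpha f(\mathrm{OPT})-E$ on every dataset.

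**Definition 3.3.** Sort $\mathcal N$ by non-decreasing cost. Let $C_\gamma$ be the longest prefix of total cost at most $\gamma$, and let $k_\gamma$ be the largest size of a feasible subset of $\mathcal N\setminus C_\gamma$. The knapsack is *$\kappa$-fine* if $c_{\max}\le\kappa$ and $c(\mathcal N)\ge1/\kappa$.

Thus $k_0=k$, and $k_\gamma$ is non-increasing in $\gamma$. If $C_\gamma\ne\mathcal N$, then
$$c(C_\gamma)>\gamma-c_{\max}\qquad\text{and}\qquad c(u)\le1/k_\gamma\quad\text{for all }u\in C_\gamma.\tag{1}$$
The second bound holds because some element after the prefix costs at most $1/k_\gamma$.

## 4. Challenges and Results

Call a ratio $\alpha>0$ *admissible* if $\alpha\le1-1/e$ in the monotone case, or $\alpha\le1/4$ in the non-monotone case. Define $p$ by $p=\alpha$ in the first case, and by $p(1-p)=\alpha$ with $p\le1/2$ in the second. The two thresholds are
$$\gamma_{\rm eff}(\alpha)=\frac{1+\ln(1-p)}{p}\;<\;\gamma_{\rm unr}(\alpha)=\frac{1-p}{p}.$$
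All constants below may depend on $\alpha$ and $\gamma$.

### 4.1 Lower Bounds

**Combining Two Obstacles.** In Example 1.1, ratio $1-1/e$ with small error is achievable privately, and it is also achievable efficiently. A lower bound must therefore use both restrictions at once. We make them compete for the budget.

Privacy prevents the algorithm from locating the few valuable elements of $C_\gamma$, so collecting a fraction $p$ of them costs $\gamma p$. The query bound prevents it from locating an optimum among the other elements, so collecting a fraction $p$ of that value costs $\ln\frac1{1-p}$ instead of $p$. The thresholds are the points at which the two expenses sum to one.

**Main Results.**

**Theorem 4.1.** *Let $\alpha$ be admissible and $\gamma>\gamma_{\rm eff}(\alpha)$. There is $\kappa>0$ such that the following holds on every $\kappa$-fine knapsack, for all $\delta\le\kappa\varepsilon$. Every $(\varepsilon,\delta)$-DP algorithm that has ratio $\alpha$ on decomposable objectives and makes at most $\exp(\kappa/c_{\max})$ queries has error at least*
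$$\kappa\,\Delta k_\gamma/\varepsilon .$$
*If $\gamma>\gamma_{\rm unr}(\alpha)$, this holds with no bound on the number of queries.*

The query bound is superpolynomial when $c_{\max}=o(1/\log n)$. The proof also covers algorithms that only guarantee $f(S)\ge\alpha f(\mathrm{OPT})-E$ with probability $1/2$.

**Theorem 4.2.** *For each $\alpha\in(1/4,1]$ there is $\kappa>0$ such that the following holds on every knapsack with $k\ge1/\kappa$, for all $\delta\le\kappa\varepsilon$. Every $(\varepsilon,\delta)$-DP algorithm with ratio $\alpha$ on non-monotone decomposable objectives has error at least $\kappa\Delta k/\varepsilon$.*

### 4.2 Upper Bounds

**Paying for Non-Monotonicity Once.** Our algorithms sample $C_\gamma$ blindly and optimize over the rest. For non-monotone objectives, both steps may add harmful elements, and separate analyses would multiply the two losses. Lemma 3.2 charges both to a single factor $1-p$. This shows that the thresholds in Theorem 4.1 are exact.

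**Theorem 4.3.** *Let $\alpha$ be admissible and $\gamma\ge0$. There is $\kappa>0$ such that the following hold on every $\kappa$-fine knapsack, for all objectives of sensitivity $\Delta$ (monotone in the monotone case).*

1. *If $\gamma<\gamma_{\rm unr}(\alpha)$, an $\varepsilon$-DP algorithm has ratio $\alpha$ with error $O(\Delta k_\gamma\log n/\varepsilon)$. It makes at most $(n+1)^{k_\gamma}$ queries.*
2. *If $\gamma<\gamma_{\rm eff}(\alpha)$ and $0<\delta\le1/2$, an $(\varepsilon,\delta)$-DP algorithm has ratio $\alpha$ with error*
$$O\Big(\frac{\Delta k_\gamma^{1.5}}{\varepsilon}\sqrt{\log\tfrac1\delta}\,\log n\Big).$$
*It makes $O(nk_\gamma)$ queries.*

### 4.3 Separations

For even $n$, let $\mathcal K(n,s,\gamma_0)$ be the knapsack with $n/2$ elements of cost $2\gamma_0/n$ and $n/2$ elements of cost $1/s$. Example 1.1 is $\mathcal K(n,s,1/2)$.

**Corollary 4.4.** *For each admissible $\alpha$ there is $\kappa>0$ and, for all large even $n$, a knapsack on $n$ elements with the following properties.*

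1. *An $\varepsilon$-DP algorithm has ratio $\alpha$ with error $O(\Delta\log^3n/\varepsilon)$.*
2. *Every $(\varepsilon,\kappa\varepsilon)$-DP algorithm with ratio $\alpha$ and at most $n^{\kappa\ln n}$ queries has error $\Omega(\Delta n/\varepsilon)$.*

*Proof.* Fix $\gamma_{\rm eff}<\gamma<\gamma_0<\gamma_{\rm unr}$ and take $\mathcal K(n,\lceil\ln^2n\rceil,\gamma_0)$. For large $n$ it is as fine as required, $k_{\gamma_0}=\lceil\ln^2n\rceil$, and $k_\gamma=\Omega(n)$. Apply Theorem 4.3 with $\gamma_0$ and Theorem 4.1 with $\gamma$. ∎

A gap remains when the algorithm can read the whole dataset.

**Theorem 4.5.** *There is $\kappa>0$ such that the following holds for all fixed $\tau\in(0,1/2]$ and $s_0$. Suppose that records are explicitly given weighted coverage functions with values in $[0,1]$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time $(1,\kappa)$-DP algorithm has ratio $0.53$ with error $\kappa n$ on all knapsacks $\mathcal K(n,s,1/2)$ with $s_0\le s\le n^\tau$.*

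For large $s_0$, Theorem 4.3 gives ratio $1-1/e$ with error $O(n^\tau\log n)$ on the same instances. We prove Theorem 4.5 in Appendix A.

## 5. Lower Bounds

The hard objective has a private component on the cheap elements and a hidden component on the rest. We construct the two and then choose their weights.

### 5.1 The Private Component

Fix $\xi\in(0,1/10]$ and $\theta\in(0,1)$, and set $\kappa_0=\theta\xi^4/256$. The construction takes three inputs:

- a set $C\subseteq\mathcal N$ with positive weights $w$ such that $w(C)=1$ and $w_{\max}\le\kappa_0$, where $w$ is zero outside $C$;
- a monotone submodular function $h:2^{\mathcal N}\to[0,1]$;
- a number $a\in[0,1]$.

Let $J=\lfloor\kappa_0/w_{\max}\rfloor$. Split $C$ into blocks $C_1,\dots,C_J$ by placing each element in turn in a lightest block. The block weights $w_j=w(C_j)$ satisfy $0<w_j\le1/J+w_{\max}\le2/J$.

Draw $X=C(\theta)$, put $X_j=X\cap C_j$, and define the modular functions
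$$x_j(S)=\frac{w(S\cap X_j)}{\max\{\theta,\;w(X_j)/w_j\}}\in[0,w_j],\qquad x(S)=\sum_jx_j(S).$$
Let $P(S)=1$ in the monotone case and $P(S)=1-w(S)$ in the non-monotone case. For each $j$, the dataset contains $\lceil1/\varepsilon\rceil$ copies of the record
$$S\mapsto\frac{\Delta J}{2}\,P(S)\big(a\,x_j(S)+(1-a)\,w_j\,h(S)\big).$$

Each record has values in $[0,\Delta]$. To check submodularity in the non-monotone case, let $\phi\ge0$ be monotone and submodular. The marginal of $u\notin S$ for $P\phi$ is $P(S\cup\{u\})\,\phi(u\mid S)-w(u)\phi(S)$, which is non-increasing in $S$.

The resulting objective is
$$f(S)=\Lambda\,P(S)\big(a\,x(S)+(1-a)h(S)\big)\le\Lambda,\qquad \Lambda=\Big\lceil\frac1\varepsilon\Big\rceil\frac{\Delta J}2\ge\frac{\kappa_0\Delta}{4\varepsilon w_{\max}}.\tag{2}$$

The light set $X$ collects almost all of $x$. A private algorithm collects little more than the weight it buys.

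**Lemma 5.1.** *We have $\mathbb E[1-x(X)]\le\xi^2$. If $S$ is the output of an $(\varepsilon,\delta)$-DP algorithm with $\delta\le\kappa_0\varepsilon$, then $\mathbb E\big(x(S)-w(S)\big)_+\le\xi^2$.*

*Proof.* Put $\nu_j=\sqrt{w_{\max}w_j/\theta}$. By Cauchy–Schwarz,
$$\sum_j\nu_j\le\sqrt{Jw_{\max}/\theta}\le\xi^2/16.$$
Let $S'$ be independent of $X_j$. Given $S'$, the variable $w(S'\cap X_j)/\theta$ has mean $w(S'\cap C_j)$ and variance at most $\nu_j^2$. Therefore
$$\mathbb E\big|w(S'\cap X_j)/\theta-w(S'\cap C_j)\big|\le\nu_j.\tag{3}$$
Since $x_j(X)=\min\{w(X_j)/\theta,\,w_j\}$, taking $S'=C$ and summing over $j$ proves the first claim.

For the second claim, rebuild the records of block $j$ from an independent copy of $X_j$. Let $S'$ be the output on this dataset, so that $S'$ is independent of $X_j$. At most $\lceil1/\varepsilon\rceil$ records have changed, so group privacy applies with parameters at most $(2,6\kappa_0)$.

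Condition on both datasets. The map $S\mapsto(x_j(S)-w(S\cap C_j))_+$, defined using the original $X_j$, is then a fixed function with values in $[0,w_j]$. Integrate the group privacy inequality over its level sets and remove the conditioning. This gives
$$\mathbb E\big(x_j(S)-w(S\cap C_j)\big)_+\le e^2\,\mathbb E\big(x_j(S')-w(S'\cap C_j)\big)_++6\kappa_0w_j\le e^2\nu_j+6\kappa_0w_j,$$
where the last step uses (3) and $x_j(S')\le w(S'\cap X_j)/\theta$. The sum over $j$ is at most $e^2\xi^2/16+6\kappa_0\le\xi^2$. ∎

### 5.2 The Hidden Component

Let $H=\mathcal N\setminus C$, and assume that $c(H)\ge(2/\xi)\ln(1/\xi)$. Independently of $X$, draw $A=H(d)$ with $d=(1-2\xi)/c(H)$. Let
$$\chi(z)=\begin{cases}e^{-z},&z\le\xi,\\ e^{-\xi}(1+\xi-z)_+,&z>\xi.\end{cases}$$
This function is convex and non-increasing, and $0\le\chi(z)\le e^{-z}$. Define
$$h_A(S)=\min\big\{1-\xi,\;1-\chi(c(S\cap A))\,e^{-c((S\cap H)\setminus A)}\big\},$$
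$$h_0(S)=\min\big\{1-\xi,\;1-e^{-c(S\cap H)}\big\}.$$

**Lemma 5.2.** *The functions $h_A$ and $h_0$ are monotone and submodular, with values in $[0,1]$. If $c(A)\ge1-3\xi$, then $h_A(A)\ge1-4\xi$. For each fixed $S$,*
$$\Pr[h_A(S)\ne h_0(S)]\le\exp\big(-\xi/(6c_{\max})\big).$$

*Proof.* The two factors in $h_A$ are non-negative, non-increasing and supermodular as functions of $S$, and so is their product. One minus the product is thus monotone and submodular. Truncation at a constant preserves both properties, and $h_0$ is the case $A=\varnothing$. The second claim follows from $\chi(1-3\xi)\le4\xi$.

If $c(S\cap H)\ge\ln(1/\xi)$, both functions equal $1-\xi$. Otherwise $\mathbb Ec(S\cap A)\le\xi/2$, and the functions agree unless $c(S\cap A)>\xi$. The Chernoff bound for independent variables in $[0,c_{\max}]$ gives the last claim. ∎

### 5.3 Choosing the Weights

For the query-bounded statement of Theorem 4.1, let $q(t)=1-e^{-t}$ and $\gamma^*=\gamma_{\rm eff}(\alpha)$. For the unrestricted statement, let $q(t)=t$ and $\gamma^*=\gamma_{\rm unr}(\alpha)$. In both cases $\gamma^*\ge0$ and $q(1-\gamma^*p)=p$.

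**Lemma 5.3.** *For each $\gamma'>\gamma^*$ there are $a\in[0,1]$ and $\alpha'\in(0,\alpha)$ such that*
$$L(y)=ay+(1-a)\,q(1-\gamma'y)$$
*satisfies the following for all $y\in[0,1]$. In the monotone case, $L(y)\le\alpha'$. In the non-monotone case, $(1-y)L(y)\le\alpha'$.*

*Proof.* The function $y-q(1-\gamma'y)$ is negative at $0$ and positive at $p$, so it has a root $\rho\in(0,p)$. For every $a$, the function $L$ is concave and $L(\rho)=\rho$. As $a$ goes from $0$ to $1$, the slope $L'(\rho)$ goes from a negative number to $1$.

In the monotone case, choose $a$ with $L'(\rho)=0$ and take $\alpha'=\rho$.

In the non-monotone case $\rho<1/2$, so we can choose $a$ with $L'(\rho)=\rho/(1-\rho)$. The tangent at $\rho$ and the AM–GM inequality give
$$(1-y)L(y)\le\frac{\rho}{1-\rho}(1-y)(1-2\rho+y)\le\rho(1-\rho).$$
Take $\alpha'=\rho(1-\rho)$, which is less than $p(1-p)$. ∎

### 5.4 Proofs of Theorems 4.1 and 4.2

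*Proof of Theorem 4.1.* Apply Lemma 5.3 with $\gamma'=(\gamma^*+\gamma)/2$, and set
$$\xi=(\alpha-\alpha')/12,\qquad\theta=\xi^2/(1+\gamma).$$
Let $C=C_\gamma$ and $w(u)=c(u)/c(C)$ for $u\in C$. For small enough $\kappa$, fineness and (1) give $c(C)\ge\gamma'$, the required bound on $c(H)$, and
$$w_{\max}\le\min\{\kappa,1/k_\gamma\}/\gamma'\le\kappa_0.$$
We also take $\kappa\le\kappa_0$. Use $h=h_A$ in the query-bounded case and $h(S)=\min\{1,c(S\cap H)\}$ in the unrestricted case.

Let $S$ be the output. We claim that, for small $\kappa$, each of the following events fails with probability at most $\xi$:

1. $w(X)\le\xi/(1+\gamma)$;
2. $x(X)\ge1-\xi$;
3. $1-3\xi\le c(A)\le1-\xi$;
4. $x(S)\le w(S)+\xi$;
5. $h(S)\le q(c(S\cap H))$.

Event 1 follows from Markov's inequality. So do events 2 and 4, by Lemma 5.1 applied conditionally on $A$. Event 3 follows from Chebyshev's inequality, since $c(A)$ has mean $1-2\xi$ and variance at most $\kappa$.

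Event 5 always holds in the unrestricted case. In the query-bounded case, fix $X$ and the coins of the algorithm, and run it on the dataset built from $h_0$. Its queries and output do not depend on $A$. By Lemma 5.2, $h_A$ and $h_0$ agree on all these sets except with probability
$$\big(e^{\kappa/c_{\max}}+1\big)e^{-\xi/(6c_{\max})}\le 2e^{-\xi/(12\kappa)}\le\xi,$$
where we take $\kappa\le\xi/12$ small enough. When they agree, the real run is identical to this one, and $h_A(S)=h_0(S)\le q(c(S\cap H))$. This proves the claim.

By averaging, fix $X$ and $A$ for which all five events hold with conditional probability at least $1-5\xi>1/2$. Events 1–3 depend only on $X$ and $A$, so they now hold with certainty. Hence $X\cup A$ is feasible, and
$$f(\mathrm{OPT})\ge\Lambda(1-\xi)(1-4\xi)\ge\Lambda(1-5\xi).$$

Put $y=w(S)$. Feasibility gives $c(S\cap H)\le1-\gamma'y$. On events 4 and 5, Lemma 5.3 yields
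$$f(S)\le\Lambda P(S)\big(L(y)+\xi\big)\le\Lambda(\alpha'+\xi).$$
Since $f\le\Lambda$ everywhere, $\mathbb Ef(S)\le\Lambda(\alpha'+6\xi)$. Whether the guarantee holds in expectation or with probability $1/2$, the error is therefore at least
$$\Lambda(\alpha-\alpha'-11\xi)=\xi\Lambda\ge\frac{\xi\kappa_0\gamma'}{4}\cdot\frac{\Delta k_\gamma}{\varepsilon}.\qquad∎$$

*Proof of Theorem 4.2.* Let $C$ be a feasible set of size $k$ with uniform weights. Take $a=1$, $h=0$, $\xi=(\alpha-1/4)/12$ and $\theta=\xi^2$. With probability at least $1-3\xi$, we have $w(X)\le\xi$, $x(X)\ge1-\xi$ and $x(S)\le w(S)+\xi$. In that case the feasible set $X$ has value at least $\Lambda(1-2\xi)$, whereas
$$f(S)\le\Lambda(1-w(S))(w(S)+\xi)\le\Lambda(1/4+\xi).$$
Averaging as above gives error at least $\xi\Lambda\ge\xi\kappa_0\Delta k/(4\varepsilon)$. ∎

## 6. Upper Bounds

We now prove Theorem 4.3. Write $C=C_\gamma$, $H=\mathcal N\setminus C$ and $s=k_\gamma$. Let
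$$O_C=\mathrm{OPT}\cap C,\qquad O_H=\mathrm{OPT}\cap H,\qquad V=f(\mathrm{OPT}),\qquad b=f(O_H).$$
Set $\omega=1$ in the monotone case and $\omega=1-p$ otherwise, so that $\alpha=\omega p$.

Both algorithms begin by drawing $R=C(p)$. We first allow them to return $R$ when it is infeasible, and remove this allowance in Section 6.3.

**Lemma 6.1.** *For $r\in[0,1]$ and an independent sample $O_H(r)$,*
$$\mathbb Ef(R\cup O_H(r))\ge\omega\big(p(V-b)+rb\big).$$
*Moreover, $f(S\cup Q)-f(S)\le b$ for all $S\subseteq\mathcal N$ and $Q\subseteq O_H$.*

*Proof.* Lemma 3.2(1), on the ground set $\mathrm{OPT}$ with $Y=O_H$, gives
$$\mathbb Ef\big((R\cap O_C)\cup O_H(r)\big)\ge rb+p(V-b).\tag{4}$$
Adding $R\setminus O_C$ loses nothing in the monotone case. In general it retains a fraction $1-p$ in expectation, by Lemma 3.2(2) with $p_1=p_2=p$.

Removing an element from $\mathrm{OPT}$ cannot increase its value. By submodularity, $f$ is therefore monotone on the subsets of $\mathrm{OPT}$. Hence $f(S\cup Q)-f(S)\le f(Q\setminus S)\le b$. ∎

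### 6.1 The Unrestricted Algorithm

Run the exponential mechanism with score $f$. The candidates are $R$ and all feasible sets $R\cup I$ with $I\subseteq H$. There are at most $(n+1)^s$ of them, and they do not depend on the data, so the algorithm is $\varepsilon$-DP.

Since $\gamma<\gamma_{\rm unr}(\alpha)$, we can fix $r>p$ with $\gamma p+r<1$. The cost of $R\cup O_H(r)$ has mean at most $\gamma p+r$ and variance at most $\kappa$. For small $\kappa$, this set is therefore infeasible with probability at most $\omega(r-p)$. When it is infeasible, the candidate $R$ is worse than it by at most $b$.

By Lemma 6.1, the best candidate has expected value at least
$$\omega\big(p(V-b)+rb\big)-\omega(r-p)b=\alpha V.$$
The exponential mechanism loses at most $(2\Delta s/\varepsilon)\ln(n+1)$ in expectation.

### 6.2 The Efficient Algorithm

We choose constants $t>0$ and $T\in\mathbb N$, and put
$$\pi=t/T,\qquad\lambda_j=\pi(1+\pi)^{j-1-T},\qquad r=\sum_{j=1}^T\lambda_j=1-(1+\pi)^{-T}.$$
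We require
$$\gamma p+t<1,\qquad r>p,\qquad\text{and, in the non-monotone case,}\quad\sum_j\lambda_j(p-j\pi)\ge0.\tag{5}$$

To see that this is possible, let $t_0=\ln\frac1{1-p}$. The assumption $\gamma<\gamma_{\rm eff}(\alpha)$ says that $\gamma p+t_0<1$. As $T\to\infty$, the value $r$ tends to $1-e^{-t}$, and the sum in (5) tends to $\int_0^te^{z-t}(p-z)\,dz$.

At $t=t_0$ this integral equals $p+p^2-t_0$. It is positive for $p\le1/2$, because $t_0<p+\frac{p^2}{2(1-p)}$. It thus suffices to take $t$ slightly above $t_0$ and then $T$ large.

Finally, let $\ell=T(s+1)$, $\varepsilon_0=\varepsilon/(2\sqrt{2\ell\ln(1/\delta)})$ and $\sigma=6\Delta/\varepsilon_0$.

> **Algorithm 1: DP-Trimmed-Greedy**
>
> 1. Draw $R=C(p)$ and set $S\gets R$.
> 2. For each phase $j=1,\dots,T$, set $I\gets\varnothing$. While $c(I)<1$ and $c(S)\le1-c_{\max}$:
>    - Draw fresh independent exponential variables $Z_0$ and $(Z_u)_{u\in H}$ of mean $\sigma$.
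>    - Let $\tilde g(u)=f(u\mid S)+Z_u-Z_0$ for each $u\in H\setminus(S\cup I)$.
>    - If no $\tilde g(u)$ is positive, end the phase.
>    - Otherwise select $u$ maximizing $\tilde g(u)/c(u)$ and add it to $I$. With probability $\pi$, also add it to $S$.
> 3. Return $S$.

The output is feasible whenever $R$ is. An iteration starts only if $I$ is feasible, so each phase has at most $s+1$ iterations. The algorithm thus makes $O(ns)$ queries.

**Privacy Analysis.** Densities have unequal sensitivities, which Zadicario and Milo handle with the mechanism of Raskhodnikova and Smith (2016). We instead use the shared noise $Z_0$, an idea taken from the sparse vector technique (see Dwork and Roth, 2014).

**Lemma 6.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix the history before an iteration. Between neighbors $D$ and $D'$, each marginal changes by at most $2\Delta$.

Suppose that a noise vector selects $u$ on $D$. Increase $Z_0$ by $2\Delta$ and $Z_u$ by $4\Delta$, and pass to $D'$. The noisy gain of $u$ does not fall and no other noisy gain rises, so $u$ is selected again. If the noise vector ends the phase on $D$, it suffices to increase $Z_0$ by $2\Delta$.

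These translations multiply the noise density by at least $e^{-6\Delta/\sigma}=e^{-\varepsilon_0}$, so each iteration is $\varepsilon_0$-DP. The remaining randomness does not depend on the data. Composition over at most $\ell$ iterations completes the proof. ∎

**Utility Analysis.** Let $S_j$ be the solution after phase $j$, with $S_0=R$. Let $G_j$ be the sum of the true marginals, at the time of selection, of all elements selected in phase $j$. Let $\mathcal F$ be the event that $c(S_T)>1-c_{\max}$.

Draw the noise for all $\ell$ potential iterations in advance, and let $\zeta$ be the largest value drawn. Every noisy gain is within $\zeta$ of the true marginal, and
$$\mathbb E\zeta\le\sigma\big(1+\ln(\ell(n+1))\big).\tag{6}$$

**Lemma 6.3.** *In every execution and every phase $j$,*
$$f(S_j\cup O_H)-f(S_j)\le G_j+b\,\mathbf 1_{\mathcal F}+(2s+1)\zeta.$$

*Proof.* Let $I$ be the set selected in the phase. For $u\in I$, let $\tilde g_u>0$ be its noisy gain when it was selected. Then
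$$0\le\sum_{u\in I}\tilde g_u\le G_j+(s+1)\zeta.$$
On $\mathcal F$, the claim follows from the second part of Lemma 6.1. Outside $\mathcal F$, by submodularity it suffices to show that
$$\sum_{o\in O_H\setminus S_j}f(o\mid S_j)\le\sum_{u\in I}\tilde g_u+s\zeta.\tag{7}$$

The sum on the left has at most $s$ terms. A term with $o\in I$ is at most $\tilde g_o+\zeta$. Any other $o$ was a candidate in every iteration of the phase. We consider the two ways in which the phase can end.

*Case 1: no noisy gain was positive.* Each term with $o\notin I$ is at most $\zeta$, and (7) follows.

*Case 2: $c(I)\ge1$.* Let $\vartheta=\min_{u\in I}\tilde g_u/c(u)>0$. By the selection rule and submodularity, each term with $o\notin I$ is at most $\vartheta c(o)+\zeta$. Since $c(O_H)\le c(I)$,
$$\vartheta\,c(O_H\setminus I)\le\vartheta\,c(I\setminus O_H)\le\sum_{u\in I\setminus O_H}\tilde g_u.$$
This again gives (7). ∎

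**Lemma 6.4.** *For small enough $\kappa$, we have $\mathbb Ef(S_T)\ge\alpha V-(2s+1)\mathbb E\zeta$.*

*Proof.* Put
$$v_j=\mathbb Ef(S_j),\qquad m_j=\mathbb Ef(S_j\cup O_H),\qquad\eta=b\Pr[\mathcal F]+(2s+1)\mathbb E\zeta.$$
Each selected element is kept according to a fresh coin, so $v_j-v_{j-1}=\pi\,\mathbb EG_j$. Lemma 6.3 gives $(1+\pi)v_j\ge v_{j-1}+\pi(m_j-\eta)$. Unrolling this recurrence yields
$$v_T\ge(1-r)v_0+\sum_j\lambda_jm_j-\eta.\tag{8}$$
By Lemma 6.1, $v_0\ge\omega p(V-b)$. We claim that
$$\sum_j\lambda_jm_j\ge r\omega\big(p(V-b)+b\big).\tag{9}$$

Let $W=(R\cap O_C)\cup O_H$. By (4), $\mathbb Ef(W)\ge p(V-b)+b$. In the monotone case $m_j\ge\mathbb Ef(W)$, which proves (9).

In the non-monotone case, condition on $W$ and let $Y=C\setminus O_C$. Each element of $Y$ lies in $S_j$ with probability exactly $p$. Each element of $H$ lies in $S_j$ with probability at most $j\pi$, because it is selected at most once per phase. Apply Lemma 3.2(2) to the function $Z\mapsto f(W\cup Z)$ on $\mathcal N\setminus\mathrm{OPT}$ and the random set $S_j\setminus\mathrm{OPT}$. Averaging over $W$ gives
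$$m_j\ge(1-p)\,\mathbb Ef(W)+(p-j\pi)\,\mathbb Ef(W\cup Y).$$
The quantity $\mathbb Ef(W\cup Y)$ is non-negative and does not depend on $j$. The last condition in (5) therefore gives (9).

Substituting into (8), we obtain
$$v_T\ge\alpha V+\big(\omega(r-p)-\Pr[\mathcal F]\big)b-(2s+1)\mathbb E\zeta.$$

It remains to bound $\Pr[\mathcal F]$. Each phase selects elements of total cost at most $1+\kappa$. Hence $c(S_T)\le\gamma p+t(1+\kappa)+M$, where $M$ is the sum of all centered inclusion coins, each weighted by the cost of its element. These terms are martingale differences, so
$$\mathbb EM^2\le\kappa\big(\gamma p+t(1+\kappa)\big)\le2\kappa.$$
For small $\kappa$, Chebyshev's inequality gives
$$\Pr[\mathcal F]\le\frac{2\kappa}{(1-\gamma p-t-2\kappa)^2}\le\omega(r-p).\qquad∎$$

Together with (6), this gives the error stated in Theorem 4.3(2).

### 6.3 Feasibility

If $\gamma\le1$, then $R$ is always feasible, and Theorem 4.3 is proved.

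Suppose that $\gamma>1$, which forces $p<1/2$. Choose an admissible $\alpha^+>\alpha$ whose threshold still exceeds $\gamma$, and let $p^+$ be its parameter. Run the algorithm for $\alpha^+$, but return $\varnothing$ if $R$ is infeasible. By Chebyshev's inequality, this happens with probability at most $\kappa/(1-\gamma p^+)^2$.

For $\kappa\le1/2$, the set $R$ splits into at most $2\gamma+1$ feasible sets, so subadditivity gives $f(R)\le(2\gamma+1)V$. For small $\kappa$, the expected loss is thus at most $(\alpha^+-\alpha)V$. This completes the proof of Theorem 4.3. ∎

**Remark 6.5.** The assumption of small costs cannot be dropped from Theorem 4.3. Take $n-1$ elements of equal cost and total cost $\gamma\in(0,1]$, and one element $z$ of cost $1-\gamma\xi$. For large $n$ we have $k_\gamma=1$.

Use the monotone construction of Section 5.1 on the cheap elements, with uniform weights, $a=1/2$, $\theta=\xi^2$ and $h(S)=\mathbf 1[z\in S]$. A feasible set containing $z$ has $w(S)\le\xi$. With probability at least $1-3\xi$, the optimum is at least $(1-\xi)\Lambda$ while the output has value at most $(1/2+\xi)\Lambda$. For any ratio above $1/2$, a small enough $\xi$ therefore forces error $\Omega(\Delta n/\varepsilon)$.

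## 7. Conclusion

For knapsacks with small costs and large total cost, we determined the threshold up to which the parameter $k$ of Zadicario and Milo can be trimmed. Their ratios $1/2$ and $1/4$ allow a smaller parameter. Their ratio $1-1/e$ allows no constant amount of trimming unless efficiency is given up.

Our bounds for efficient algorithms still differ in the exponent, which lies between $1$ and $3/2$. In particular, we do not settle their question about the worst-case exponent of $k$. We also leave open the behavior exactly at a threshold, and the thresholds for knapsacks with large elements.

## Appendix A. Proof of Theorem 4.5

We replace the hidden component by a hard coverage instance.

**Theorem A.1** (Feige, 1998). *For each fixed $\beta>0$, given a set system and an integer $s$, it is NP-hard to distinguish the following cases. (Yes) Some $s$ sets cover the universe. (No) Any $s$ sets cover at most a $1-1/e+\beta$ fraction of it.*

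Take $\beta=0.001$, $\xi=2^{-14}$, $\theta=\xi^2$ and $\kappa=\xi\kappa_0/8$. Suppose that an algorithm as in Theorem 4.5 exists. We may assume that $s\ge\max\{s_0,1/\xi\}$, since otherwise exhaustive search takes polynomial time.

**The Reduction.** Choose an even $n$, polynomial in the input size, such that $n^\tau\ge s$, $2/n\le\kappa_0$, and $n/2$ is at least the number of sets. In $\mathcal K(n,s,1/2)$, let $C$ be the cheap elements, with uniform weights. Identify the other elements $H$ with the given sets, padded with empty sets. Let $h(S)$ be the fraction of the universe covered by $S\cap H$.

Build the monotone dataset of Section 5.1 with $a=1/5$ and $\Delta=\varepsilon=1$. Its records are weighted coverage functions of polynomial size. By (2), $\Lambda\ge\kappa_0n/8$, so $\kappa n\le\xi\Lambda$.

Run the algorithm to obtain $S$, and extend $S\cap H$ greedily to $s$ sets. Accept if these sets cover more than a $1-1/e+\beta$ fraction. A No instance is never accepted.

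**Yes Instances.** Assign each point to one of the $s$ covering sets that contains it. Delete the $\lceil\xi s\rceil$ sets with the fewest assigned points. The remaining family $A$ has $c(A)\le1-\xi$ and $h(A)\ge1-2\xi$.

With probability at least $1-2\xi$, we have $w(X)\le\xi$ and $x(X)\ge1-\xi$. Then $X\cup A$ is feasible and has value at least $(1-2\xi)\Lambda$. Thus $\mathbb Ef(\mathrm{OPT})\ge(1-4\xi)\Lambda$, and the assumed guarantee gives
$$\mathbb Ef(S)\ge(0.53-5\xi)\Lambda.$$

Let $y=w(S)$ and $t=|S\cap H|/s$. Feasibility gives $t\le1-y/2$. Define the excess coverage $G=\big(h(S)-(1-e^{-t})\big)_+$. Then
$$\frac{f(S)}\Lambda\le\Big[\frac y5+\frac45\big(1-e^{y/2-1}\big)\Big]+\big(x(S)-y\big)_++G.$$
The bracket is maximized at $y=2-2\ln2$, where it equals $(4-2\ln2)/5<0.523$. By Lemma 5.1,
$$\mathbb EG\ge0.007-5\xi-\xi^2>0.006.$$
Since $G\le1$, we have $G\ge0.003$ with probability at least $0.003$.

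On this event, $S\cap H$ leaves at most a fraction $e^{-t}-0.003$ uncovered. Because some $s$ sets cover everything, each greedy step multiplies the uncovered fraction by at most $1-1/s$. After $(1-t)s$ steps, that fraction is at most
$$(e^{-t}-0.003)\,e^{t-1}\le\frac1e-\frac{0.003}e<\frac1e-\beta.$$
A Yes instance is therefore accepted with probability at least $0.003$. Repetition gives $\mathrm{NP}\subseteq\mathrm{RP}$. ∎
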